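# The Regularity Cost of Likelihood Guidance in Posterior Diffusion on Hilbert Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior diffusion samplers for ill-posed linear inverse problems add a likelihood gradient to a learned prior score. A recent Hilbert-scale analysis measures the error of this score in a weak norm $\mathcal H^{-q}$. We ask how weak that norm may be. For arbitrary priors on a ball of $\mathcal H^\beta$, we call $q$ admissible if a score error of size $\delta$ changes the output law by $O(\delta)$ in total variation, uniformly in the dimension, the observation, and the noise level. With exact guidance, the critical order is $\beta$. With isotropic likelihood guidance, for periodic deconvolution of smoothing order $1/2<r\le\beta/3$, we prove that it is exactly $\beta-r$. Below this order, the sampler is stable in every norm $\mathcal H^s$ with $s\le\beta$. Above it, a vanishing error in one high mode can move the first coefficient of the reconstruction by a fixed amount. For sufficiently smooth priors, the operator-adapted correction lowers the critical order further.

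## 1 Introduction

A smoothing forward operator hides the fine scales of a signal, and a diffusion prior supplies them through a learned score. The exact posterior score also contains the gradient of a noise-averaged likelihood, which is intractable. Practical samplers replace it by a gradient of the observation likelihood [2, 3]. Their behavior then depends on how this guidance interacts with the error of the learned score.

Moraffah and Moraffah [1] study this interaction when the score error is small only in $\mathcal H^{-q}$. They fix $q$ and describe the stable reconstruction norms through an operator norm of the linearized reverse flow. They leave this quantity unevaluated, and their impossibility theorem assumes both an affine drift and an unbounded propagation map. It is therefore not known which $q>0$, if any, gives stability for general priors, or whether the forward operator affects the answer.

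This paper determines the critical value of $q$. Our starting point is that a non-product prior couples its high modes to its low modes. An error of $\mathcal H^{-q}$-size $\delta$ in mode $N$ reweights the conditional law of the signal by a relative amount $\delta N^{q-\beta}$. Exact guidance passes this reweighting to the output without amplification. Likelihood guidance can amplify it by a factor of about $N^r$.

**Contributions.** We prove a total variation bound that is linear in the weak-norm score error and holds for every prior on a ball of $\mathcal H^\beta$. It requires no log-concavity, no Lipschitz bound on the score, and no early stopping. We then construct priors for which stability fails in every reconstruction norm. For a correction whose gains decay with order $p$, the two results meet at $q=\beta-p$ whenever $1/2<p\le\beta/3$. We also show that exact guidance has critical order $\beta$, so the loss of $p$ derivatives is caused by the likelihood approximation.

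## 2 Background and Problem Statement

Let $L$ generate the Hilbert scale, with orthonormal eigenvectors $e_j$ and eigenvalues $\lambda_j\asymp j^2$. We use the equivalent norms
$$\|x\|_s^2=\sum_j j^{2s}x_j^2,\qquad |x|=\|x\|_0 .$$
As in [1], we work on $\operatorname{span}\{e_1,\dots,e_d\}$ and seek constants independent of $d$. We observe $y=\mathcal Ax^\dagger+\sigma\xi$, where $\xi$ is standard Gaussian and $0<\sigma\le1$. The forward operator is diagonal and smoothing of order $r>0$, that is, $\mathcal A^*\mathcal Ae_j=a_j^2e_j$ with $a_j\asymp j^{-r}$.

Fix $\beta,R>0$. The prior $\mu$ is any probability measure on
$$\mathcal X_\beta(R)=\{x:\|x\|_\beta\le R\}.$$
Let $p_t$ be the density of $\mu*N(0,tI)$, and let $s^\star=\nabla\log p_t$. The sampler runs backward from $X_1\sim N(0,I)$ to $t=0$ according to
$$dX_t=-\bigl(s_\theta(X_t,t)+\Gamma_t\nabla_x\log p(y\mid X_t)\bigr)\,dt+d\bar W_t. \tag{1}$$
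This is the sampler of [1] with $f=0$, $g=1$, and white noise. Remark 6 treats trace-class noise. We write $X^\theta$ for any weak solution of (1), and $X^\star$ for the solution with $s_\theta=s^\star$. The outputs $X_0^\theta$ and $X_0^\star$ exist and lie in the support of $\mu$ under the assumptions below (Appendix A). *Exact guidance* means that the second drift term in (1) is replaced by $\nabla_x\log p_t(y\mid X_t)$.

For the given observation $y$, we impose the weak-norm condition of [1], which is measured along the learned process:
$$\sup_{0<t\le1}\mathbb E\bigl\|s_\theta(X_t^\theta,t)-s^\star(X_t^\theta,t)\bigr\|_{-q}^2\le\delta^2. \tag{2}$$

The correction $\Gamma_t$ is diagonal, continuous on $[0,1]$, and independent of $\sigma$. It has *order* $p>0$ if the entries of the gain $K_t=\sigma^{-2}\Gamma_t\mathcal A^*\mathcal A$ satisfy
$$c_0\,\sigma^{-2}j^{-2p}\le\kappa_j(t)\le C_0\,\sigma^{-2}j^{-2p}. \tag{3}$$
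The isotropic correction $\Gamma^{\rm iso}=I$ has order $r$. The operator-adapted correction $\Gamma^{\rm op}=(\mathcal A^*\mathcal A+\lambda L^\rho)^{-1}$ of [1], with fixed $\lambda,\rho>0$, has order $r+\rho$.

## 3 Literature Review

Total variation bounds for diffusion samplers usually come from Girsanov's theorem [4]. They measure the score error in the Cameron–Martin norm of the noise, which is the case $q=0$ here. Adjoint estimates avoid the comparison of whole paths [7], and Giapitzakis et al. [8] use them to reduce the accumulation of error over time. These estimates also use the Euclidean norm of the error. In function space, Pidstrigach et al. [5] obtain dimension-independent Wasserstein bounds for Lipschitz scores. Baldassari et al. [6] relate score error to preconditioning for Langevin samplers, for Gaussian priors and priors with a Gaussian reference measure.

Guidance is known to interact with score error. Chidambaram et al. [9] show that strong guidance can carry samples off the support when the score is inaccurate in the tails. Luo et al. [10] study error components that guidance activates. With exact scores, Porteous et al. [11] represent the bias of diffusion posterior sampling, and Leong and Traonmilin [12] prove recovery under restricted isometry. These works do not identify a critical Sobolev order for the score error.

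The closest work is [1]. In the present setting, its criterion gives no dimension-free bound for any $q>0$. Indeed, for fixed $\sigma$ and $t_0>0$, the derivative of the exact drift is bounded on $[t_0,1]$, uniformly in $d$. The linearized flow $\mathcal U$ therefore satisfies $|\mathcal Ue_d|\ge c$, so $\|\mathcal U\|_{\mathcal H^{-q}\to\mathcal H^s}\ge cd^q$ for all $s\ge0$. We compare output laws instead of trajectories.

Our proofs build on several known ideas. We write the sampler in the coordinates of stochastic localization [13, 14] and use coupling by change of measure [15]. Entropy is known to control the integrated covariance of unguided localization [16], and Lemma 7 gives such a bound under guidance. The counterexample uses the transport of a diffusing particle by a traveling wave, known as stochastic Stokes drift [18]. We analyze it with a homogenization corrector [19].

## 4 Weak-Norm Stability Theory

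We first define the critical order and compute it for exact guidance. We then bound it from both sides for the sampler (1).

**Definition 1.** An order $q\ge0$ is *admissible* if there is $C<\infty$ such that
$$\operatorname{TV}\bigl(\operatorname{Law}X_0^\theta,\operatorname{Law}X_0^\star\bigr)\le C\delta \tag{4}$$
for all $d$, $\sigma$, $y$, and $\delta$, every prior on $\mathcal X_\beta(R)$, and every learned score satisfying (2). The *critical order* $q_\star$ is the supremum of the admissible orders.

Both outputs lie in $\mathcal X_\beta(R)$. Hence (4) gives, for every $s\le\beta$ and $x^\dagger\in\mathcal X_\beta(R)$,
$$\mathbb E\|X_0^\theta-x^\dagger\|_s^2\le\mathbb E\|X_0^\star-x^\dagger\|_s^2+4R^2C\delta .$$

**Proposition 2.** *For exact guidance, $q_\star=\beta$.*

The proof is given in Appendix A. It rests on a martingale identity, which likelihood guidance destroys. The next theorem shows how much stability remains.

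**Theorem 3.** *Let $\Gamma$ have order $p$. Every $q<\beta/2$ is admissible. If $p>1/2$, every $q<\beta-p$ is also admissible. The constant in (4) depends only on $\beta,R,q,p,c_0,C_0$.*

The proof is given in Appendix B. It gives the same bound for the first $J$ coefficients at an early-stopping time $t_0$, whenever $2t_0J^{2\beta}\le1$. The following theorem is the complementary obstruction.

**Theorem 4.** *Let $\Gamma$ be constant in time and of order $p$, with $\kappa_1=\kappa_2$. Let $q>\max\{\beta-p,\,2\beta/3\}$ and $a=3^{-\beta}R/7$. There are $\sigma_n\to0$, $\delta_n\to0$, dimensions $d_n$, and priors on $\mathcal X_\beta(R)$ with the following property. For $y=0$ and*
$$s_\theta=s^\star+\delta_nd_n^{\,q}e_{d_n},$$
*the first coefficients of both outputs lie in $[-a,a]$, the law of $\langle X_0^\star,e_1\rangle$ is symmetric, and*
$$\mathbb P\bigl(\langle X_0^\theta,e_1\rangle\ge a/2\bigr)\ge9/10 .$$
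*Consequently, the total variation distance is at least $2/5$, and every coupling satisfies $\mathbb E\|X_0^\theta-X_0^\star\|_s\ge a/3$ for every $s\in\mathbb R$.*

Appendix C gives the proof. The prior lies near a cylinder. Guidance holds the first two coordinates near a circle and leaves their angle free, while the third coordinate moves steadily and acts as a clock. The prior density carries a standing wave in the angle and the clock. A high mode stores a second standing wave, out of phase with the first. The score error gives the second wave a small amplitude. Their sum then has a traveling component, which transports the angle over many periods.

**Corollary 5.** *Let $\Gamma$ be constant in time and of order $p$, with $\kappa_1=\kappa_2$. If $1/2<p\le\beta/3$, then*
$$q_\star=\beta-p .$$

This follows from Theorems 3 and 4, since $\beta-p\ge2\beta/3$.

**Remark 6.** Suppose that the diffusion noise and the initial law have covariance $Q=\operatorname{diag}(j^{-2\alpha})$, and read the score as the Cameron–Martin gradient $Q\nabla\log p_t$. The map $x\mapsto Q^{-1/2}x$ gives (1) with indices $\beta-\alpha$ and $q+\alpha$ and the same gain. Under the other hypotheses of Corollary 5, the threshold becomes $\beta-2\alpha-p$ for $1/2<p\le(\beta-\alpha)/3$. This includes trace-class noise, for which $\alpha>1/2$.

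## 5 Example: Periodic Deconvolution

Let $L=-\partial^2$ on mean-zero periodic functions, and let $\mathcal A$ be a convolution of smoothing order $r>1/2$. The sine and cosine of each frequency have the same gain, so $\kappa_1=\kappa_2$ holds automatically.

| Guidance | Critical order | Range |
|---|---|---|
| Exact | $\beta$ | $\beta>0$ |
| Isotropic | $\beta-r$ | $\beta\ge3r$ |
| Operator-adapted | $\beta-r-\rho$ | $\beta\ge3(r+\rho)$ |

The comparison in [1] favors the operator-adapted correction under an assumed ordering of the linearized flows. For worst-case priors and a fixed weight $\lambda$, the critical orders compare in the opposite way. The reason is that this correction damps a high-mode error less, relative to the gain that it applies to the low modes.

## 6 Conclusion

A score error may be large in the Cameron–Martin norm and still have little effect on the output of a posterior diffusion sampler. For $1/2<p\le\beta/3$, likelihood guidance of order $p$ costs exactly $p$ derivatives of this tolerance.

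The endpoint $q=\beta-p$ remains open. For $p>\max\{1/2,\beta/3\}$, our results only place $q_\star$ between $\max\{\beta-p,\beta/2\}$ and $2\beta/3$. The upper bounds hold for every observation, but the counterexample uses a particular one, so it does not determine the threshold after averaging over observation noise. We have not treated time discretization or non-diagonal operators.

## Appendix A. Proof of Proposition 2

We first introduce the coordinates used in all proofs. Put $\tau=1/t$ and $Y(\tau)=\tau X_{1/\tau}$. Let $m_\tau(Y)$ and $\Sigma_\tau(Y)=\nabla m_\tau(Y)$ be the mean and covariance of
$$\mu_{\tau,Y}(dz)\propto\exp\bigl(\langle Y,z\rangle-\tau|z|^2/2\bigr)\,\mu(dz).$$
Write $\mu_\tau=\mu_{\tau,Y(\tau)}$. Tweedie's formula $s^\star(x,t)=(m_\tau(\tau x)-x)/t$ turns (1) into
$$dY=\Bigl(m_\tau(Y)+\frac{v+\Delta}{\tau}-\frac{KY}{\tau^2}\Bigr)d\tau+dB,\qquad Y(1)\sim N(0,I). \tag{A.1}$$
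Here $\Delta$ is the score error and $v=\sigma^{-2}\Gamma\mathcal A^*y$. These and $K$ are evaluated at $t=1/\tau$. We use the propagators
$$\Phi_j(\tau,\tau')=\exp\Bigl(-\int_{1/\tau}^{1/\tau'}\kappa_j(t)\,dt\Bigr),\qquad \tau'\le\tau .$$

If $K$, $v$, and $\Delta$ vanish, then $Y$ has the law of $Y(1)+(\tau-1)Z$ plus an independent Brownian motion, where $Z\sim\mu_1$ given $Y(1)$ [14]. In that case $Y(\tau)/\tau\to Z$ and $\mu_\tau\to\delta_Z$ weakly, almost surely. In general, variation of constants gives $Y(\tau)=O(\tau)$. For fixed $d$, the additional drift in (A.1) is thus almost surely square integrable on $[1,\infty)$. By Girsanov's theorem, the law of $Y$ is absolutely continuous with respect to the preceding law. Hence $X_0$ exists, lies in the support of $\mu$, and satisfies $\mu_\tau\to\delta_{X_0}$.

*Proof of Proposition 2.* Exact guidance gives (A.1) with $K=0$, $v=0$, and $\mu$ replaced by the posterior, which is also supported on $\mathcal X_\beta(R)$. Let $q<\beta$. We may assume $\delta\le1$. For bounded $f$, Itô's formula gives
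$$d\mu_\tau(f)=\bigl\langle\mu_\tau\bigl(f(z)(z-m)\bigr),\,dB+\tau^{-1}\Delta\,d\tau\bigr\rangle. \tag{A.2}$$
Let $V_j=(\Sigma_\tau)_{jj}$. By (A.2), its drift is
$$-|\Sigma_\tau e_j|^2+\tau^{-1}\mu_\tau\bigl((z_j-m_j)^2\langle z-m,\Delta\rangle\bigr)\le-\tfrac12V_j^2+2R^2\tau^{-2}\|\Delta\|_{-q}^2 .$$
Jensen's inequality and comparison of differential equations give $\mathbb EV_j\le C/\tau$. Splitting the modes at $J=\lceil\tau^{1/(2\beta+1)}\rceil$, we obtain
$$\mathbb E\,\mu_\tau\|z-m\|_q^2\le C\bigl(J^{2q+1}/\tau+J^{2(q-\beta)}\bigr)\le C\tau^{-2(\beta-q)/(2\beta+1)} .$$
For continuous $f$ with $|f|\le1$, (A.2) and Cauchy–Schwarz now give
$$|\mathbb Ef(X_0^\theta)-\mathbb E\mu_1(f)|\le C\delta\int_1^\infty\tau^{-1-(\beta-q)/(2\beta+1)}\,d\tau\le C\delta .$$
The case $\Delta=0$ shows that $\mathbb E\mu_1(f)=\mathbb Ef(X_0^\star)$. Thus $q$ is admissible.

Now let $q>\beta$. Take $y=0$, $\Delta=\delta d^qe_d$, and the uniform prior on $\pm z$, where $z=\frac R2(e_1+d^{-\beta}e_d)$. The posterior equals the prior, and $X_0^\star$ is uniform on $\pm z$. The process $U=\langle Y,z\rangle$ solves
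$$dU=\bigl(|z|^2\tanh U+R\delta d^{q-\beta}/(2\tau)\bigr)d\tau+|z|\,dW .$$
For fixed $\delta>0$, $U(2)\to\infty$ in probability as $d\to\infty$. The drift is at least $|z|^2\tanh1$ on $\{U\ge1\}$, so $U$ stays above $1$ after time $2$ with probability tending to one. Therefore $\mathbb P(X_0^\theta=z)\to1$, and $q$ is not admissible. ∎

## Appendix B. Proof of Theorem 3

**Lemma 7.** *Let $\beta>1$ and $p>1/2$, and let $Y$ solve (A.1) with $\Delta=0$. For every $T\ge1$,*
$$\int_T^{2T}\mathbb E\operatorname{Tr}\Sigma_\tau(Y(\tau))\,d\tau\le C\Bigl(\frac{\log2T}{\sigma^2T}+T^{1/(2\beta)}\Bigr).$$

*Proof.* Let $h(\tau)$ and $\mathcal I(\tau)$ be the differential entropy and Fisher information of $Y(\tau)$. The initial law is Gaussian, and the drift is smooth in space with bounded derivatives. The de Bruijn identity for the Fokker–Planck equation gives
$$h'=\mathbb E\operatorname{Tr}\Sigma_\tau-\tau^{-2}\operatorname{Tr}K+\mathcal I/2 .$$
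Put $\bar h=h-\frac d2\log(2\pi e\tau)$, so that $\bar h(1)=0$. Stam's inequality [17] states that $\mathcal I\,e^{2h/d}\ge2\pi ed$. It gives $\mathcal I\ge(d/\tau)e^{-2\bar h/d}\ge(d-2\bar h)/\tau$, and hence
$$(\tau\bar h)'\ge\tau\,\mathbb E\operatorname{Tr}\Sigma_\tau-\tau^{-1}\operatorname{Tr}K. \tag{B.1}$$

By variation of constants, $Y_j(\tau)$ is the sum of a deterministic term, a Gaussian variable of variance at most $\tau$, and a term bounded by $\tau Rj^{-\beta}$. Its standard deviation is therefore at most $\sqrt\tau+\tau Rj^{-\beta}$. Subadditivity of entropy and the Gaussian entropy bound give
$$\bar h(\tau)\le\sum_j\log\bigl(1+R\sqrt\tau\,j^{-\beta}\bigr)\le C\tau^{1/(2\beta)} .$$
Since $p>1/2$, we have $\operatorname{Tr}K\le C\sigma^{-2}$. Integrating (B.1) over $[1,2T]$ and dividing by $T$ proves the lemma. ∎

*Proof of Theorem 3.* It suffices to consider two cases.

- (a) If $q<\beta/2$, put $\nu=1/\beta$ and $\iota=1/2-q/\beta$.
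- (b) If $\beta/2\le q<\beta-p$ and $p>1/2$, put $\nu=1/(2\beta)$ and $\iota=(\beta-q-p)/(2\beta)$. Here $\beta>2p>1$.

In both cases, $\iota>0$ and $2q\nu+\iota<1$. Let $Y$ be the learned process, and define
$$S_\tau=\int_1^\tau\frac{\|\Delta(\tau')\|_{-q}^2}{\tau'^{\,1+\iota}}\,d\tau',\qquad U_j(\tau)=\int_1^\tau\Phi_j(\tau,\tau')\Delta_j(\tau')\frac{d\tau'}{\tau'} .$$
Condition (2) gives $\mathbb ES_\infty\le\delta^2/\iota$. Condition (3) and the inequality $1/\tau'\le\tau/\tau'^2$ give
$$\int_1^\tau\Phi_j(\tau,\tau')^2\,\frac{d\tau'}{\tau'}\le\min\{\log\tau,\;C\sigma^2j^{2p}\tau\}. \tag{B.2}$$

**The shift.** We subtract the accumulated error in mode $j$ until time $\tau_j=j^{1/\nu}$ and then release it gradually. Set
$$w_j(\tau)=\min\{1,(2-\tau/\tau_j)_+\},\qquad H_j=w_jU_j,\qquad\tilde Y=Y-H .$$
Then $\tilde Y$ solves the exact-score equation with the additional drift
$$b=m_\tau(\tilde Y+H)-m_\tau(\tilde Y)+(1-w)\Delta/\tau-w'U .$$
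The last two terms involve only modes $j\le\tau^\nu$, and $|w_j'|\le2/\tau$. By (B.2) and Cauchy–Schwarz, their squared norm is at most
$$C\tau^{2q\nu-2}\bigl(\|\Delta\|_{-q}^2+\tau^\iota S_\tau\log\tau\bigr).$$
Its integral up to time $\tau$ is at most $CS_\tau$.

The shift $H$ involves only modes $j\ge(\tau/2)^\nu$. Using (B.2) again, we get $\|H(\tau)\|_{-\beta}^2\le CS_\tau\psi(\tau)$, where
$$\psi(\tau)=\tau^{-1-\iota}\log(e\tau)\ \text{ in case (a)},\qquad\psi(\tau)=\tau^{-\iota}\min\{\sigma^2\tau,\tau^{-1/(2\beta)}\}\ \text{ in case (b)}.$$
In case (b), the inequality $p>1/2$ absorbs the logarithm.

While $S_\tau\le1$, the function $F(z)=e^{\langle H,z\rangle}$ satisfies $F\ge c$ and $|F-1|\le C\|H\|_{-\beta}$ on $\mathcal X_\beta(R)$. Moreover,
$$m_\tau(\tilde Y+H)-m_\tau(\tilde Y)=\frac{\mu_{\tau,\tilde Y}\bigl((z-m_\tau(\tilde Y))(F-1)\bigr)}{\mu_{\tau,\tilde Y}(F)} .$$
The squared norm of this difference is thus at most $CS_\tau\psi(\tau)\operatorname{Tr}\Sigma_\tau(\tilde Y)$.

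Let $\tau_*$ be the first time at which $S_\tau$ or $\int_1^\tau|b|^2$ reaches $1$. Let $Y^\circ$ equal $\tilde Y$ up to $\tau_*$ and follow the exact-score equation afterward. We have shown that
$$I:=\int_1^{\tau_*}|b|^2d\tau\le CS_\infty(1+V),\qquad V=\int_1^\infty\psi(\tau)\operatorname{Tr}\Sigma_\tau(Y^\circ(\tau))\,d\tau. \tag{B.3}$$

**The change of measure.** Put $\mathcal M=\int_1^{\tau_*}\langle b,dB\rangle$ and $d\mathbb P_k=e^{-k\mathcal M-k^2I/2}d\mathbb P$ for $k\in\{0,\frac12,1\}$. These are probability measures because $I\le1$. Under $\mathbb P_1$, the process $Y^\circ$ has the exact-score law.

We claim that $\mathbb E_1V\le C$. In case (a), this follows from $\operatorname{Tr}\Sigma_\tau\le R^2$. In case (b), Lemma 7 bounds the contribution of $[T,2T]$ by $CT^{-\iota}\log2T$, which is summable over dyadic $T$.

The factor $S_\infty$ is controlled under $\mathbb P$, whereas $V$ is controlled under $\mathbb P_1$. We combine them under $\mathbb P_{1/2}$. Since $d\mathbb P_{1/2}/d\mathbb P=e^{I/8}(d\mathbb P_1/d\mathbb P)^{1/2}$, (B.3) and Cauchy–Schwarz give
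$$\mathbb E_{1/2}\sqrt I\le C(\mathbb ES_\infty)^{1/2}(1+\mathbb E_1V)^{1/2}\le C\delta .$$
Under $\mathbb P_{1/2}$, the variable $\mathcal M'=\mathcal M+I/2$ is the terminal value of a continuous martingale with quadratic variation $I$. The densities of $\mathbb P$ and $\mathbb P_1$ with respect to $\mathbb P_{1/2}$ are $e^{\pm\mathcal M'/2-I/8}$. The bound $(1-e^x)_+\le|x|$ and the Burkholder–Davis–Gundy inequality give, for $k\in\{0,1\}$,
$$\operatorname{TV}(\mathbb P_k,\mathbb P_{1/2})\le\mathbb E_{1/2}\bigl(|\mathcal M'|/2+I/8\bigr)\le C\delta .$$
For $\delta\le1$, it follows that
$$\mathbb P(\tau_*<\infty)\le\mathbb ES_\infty+\mathbb P_{1/2}(I=1)+C\delta\le C\delta .$$
On $\{\tau_*=\infty\}$, we have $Y_j=Y_j^\circ$ for $\tau\ge2\tau_j$. The output laws therefore differ by at most $\mathbb P(\tau_*<\infty)+\operatorname{TV}(\mathbb P,\mathbb P_1)\le C\delta$. Since $\tau_j\le j^{2\beta}$, this also proves the early-stopping statement. ∎

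## Appendix C. Proof of Theorem 4

**Lemma 8.** *On the two-dimensional torus, let*
$$P=1+x_1\cos\varphi\cos\omega+x_2\sin\varphi\sin\omega,\qquad b=\partial_\varphi\log P .$$
*For $(D,\Omega)$ in a compact subset of $(0,\infty)^2$ and small $x=(x_1,x_2)$, there are $\chi\in C^2(\mathbb T^2)$ and $V\in\mathbb R$, analytic in $(D,\Omega,x)$, such that*
$$-\Omega\chi_\omega+\tfrac D2\chi_{\varphi\varphi}+Db(1+\chi_\varphi)=V .$$
*They satisfy $\|\chi\|_{C^2}=O(|x|)$ and*
$$V=-x_1x_2\Bigl(\frac{2D^2\Omega}{D^2+4\Omega^2}+O(|x|^2)\Bigr).$$

*Proof.* Let $\mathcal L=-\Omega\partial_\omega+\frac D2\partial_\varphi^2$, and let $\Pi$ remove the mean. The Fourier multipliers $\mathcal L^{-1}\Pi$ and $\partial_\varphi\mathcal L^{-1}\Pi$ are bounded on the Banach algebra $H^4(\mathbb T^2)\subset C^2(\mathbb T^2)$ and analytic in $(D,\Omega)$. For small $x$, a Neumann series for $\chi_\varphi$ gives the unique solution of
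$$\chi=-D\mathcal L^{-1}\Pi\bigl[b(1+\chi_\varphi)\bigr].$$
Since $b$ has mean zero, the required equation holds with $V=D\operatorname{mean}(b\chi_\varphi)$. By uniqueness, the reflections $\varphi\mapsto-\varphi$ and $\varphi\mapsto\pi-\varphi$ show that $V$ is odd in $x_2$ and in $x_1$. It remains to compute its quadratic part.

To first order, $b=-A_+\sin(\varphi+\omega)-A_-\sin(\varphi-\omega)$, where $A_\pm=(x_1\mp x_2)/2$. On $e^{i(\varphi\pm\omega)}$, the multiplier $-D\partial_\varphi\mathcal L^{-1}$ has real part $\pm4D\Omega/(D^2+4\Omega^2)$. The quadratic part of $V$ is therefore $2D^2\Omega(A_+^2-A_-^2)/(D^2+4\Omega^2)$, and $A_+^2-A_-^2=-x_1x_2$. ∎

*Proof of Theorem 4.* Put $\nu=\max\{1/p,3/\beta\}$. The hypothesis on $q$ says that $\nu(\beta-q)<1$. Fix $\gamma\in(0,1/2)$ with $2\gamma\le1-\nu(\beta-q)$.

We choose a large constant $\ell$, then a small $u_0\in(0,1)$, then a small $\epsilon\in(0,1/4)$. Finally, we let an even integer $M$ tend to infinity. Constants may depend on $\ell,u_0,\epsilon$ unless they are called absolute. Set
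$$T=M^4,\quad u=\tau/T,\quad d=N=\lceil M^\nu\rceil,\quad\delta=M^{\gamma-1}N^{\beta-q},\quad\varepsilon_M=M^{-1}\log M,$$
and choose $\sigma$ so that $\kappa_1=\kappa_2=aM^6/\ell$. Then
$$\delta\le CM^{-\gamma},\qquad\kappa_3\asymp M^6,\qquad\kappa_N\le CT,\qquad N^{-\beta}\le M^{-3}.$$

**Step 1: the prior.** On $\mathbb T\times[-2a,2a]$, define $w(\zeta)=(\zeta/a-1/4)_+$ and
$$F_0=1+\epsilon w(\zeta)\cos(M\Theta)\cos(M^2\zeta),\qquad\phi=\frac{w(\zeta)\sin\Theta\,\sin(M\Theta)\sin(M^2\zeta)}{F_0}.$$
Draw $(\Theta,\zeta)$ with density proportional to $F_0e^{-T(\zeta-a)^2/2}$, and let $\mu$ be the law of
$$z=a\cos\Theta\,e_1+a\sin\Theta\,e_2+\zeta e_3+aN^{-\beta}\phi\,e_N .$$
Since $|\phi|\le4$, we have $\|z\|_\beta\le R$. The reflection $\Theta\mapsto\pi-\Theta$ preserves the density and changes the signs of $z_1$ and $z_N$. At $y=0$, the first coefficient of $X_0^\star$ is therefore symmetric.

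From now on, $Y$ solves (A.1) with $v=0$ and $\Delta=\delta N^qe_N$. The pair $(Y_1,Y_2)$ almost surely avoids the origin, and we write it as $\varrho(\cos\vartheta,\sin\vartheta)$. Itô's formula gives
$$\begin{aligned}d\varrho&=\Bigl(a\,\mu_\tau\cos(\Theta-\vartheta)+\frac1{2\varrho}-\frac{\kappa_1\varrho}{\tau^2}\Bigr)d\tau+dB^{\rm rad},\\ d\vartheta&=\varrho^{-1}\bigl(a\,\mu_\tau\sin(\Theta-\vartheta)\,d\tau+dB^{\rm ang}\bigr).\end{aligned} \tag{C.1}$$

Let $\pi_\tau$ be the following product law. The angle $\Theta$ has density proportional to $e^{a\varrho\cos(\Theta-\vartheta)}$. The variable $\zeta$ is $N(\bar\zeta,(T+\tau)^{-1})$ conditioned on $[-2a,2a]$, where $\bar\zeta=(aT+Y_3)/(T+\tau)$. Then $\mu_\tau\propto F\pi_\tau$, with
$$F=F_0\exp\bigl(\eta\phi-\tau a^2N^{-2\beta}\phi^2/2\bigr),\qquad\eta=aN^{-\beta}Y_N .$$

**Step 2: the noise and the high mode.** Put $\Lambda_j(\tau)=\int_1^\tau\Phi_j(\tau,\tau')\,d\tau'$. We have $\Lambda_j\le\min\{\tau^2/\kappa_j,\tau\}$, and the reverse inequality holds up to an absolute constant for $\tau\ge2$. For $j\le3$, $u\in[u_0,4]$, and a fixed Lipschitz function $f$,
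$$\int_1^\tau\Phi_j(\tau,\tau')f(\tau'/T)\,d\tau'=\tau^2f(u)/\kappa_j+O(1), \tag{C.2}$$
because the kernel decays exponentially on the scale $M^2=\sqrt T$.

Let $G_j=\Phi_j(\tau,1)Y_j(1)+\int_1^\tau\Phi_j\,dB_j$. Also put $G_0=\int_1^\tau\Phi_1\,dB^{\rm rad}$ and $\Lambda_0=\Lambda_1$. Integration by parts writes each stochastic integral as an average of Brownian increments $B(\tau)-B(\tau')$, with mean lag $\Lambda_j$. By Borel–Cantelli, these increments are bounded by an almost surely finite multiple of $\sqrt{(1+\tau-\tau')\log(e\tau)}$. The law of this multiple does not depend on $M$. By Jensen's inequality, with probability $1-o(1)$,
$$|G_j(\tau)|\le\sqrt{(1+\Lambda_j(\tau))\log(e\tau)\log M}\quad\text{for all }\tau\ge1,\ j\in\{0,1,2,3,N\}. \tag{C.3}$$
We work on this event. Each estimate at time $\tau$ uses (C.3) only up to that time. When taking expectations, we kill the process at the first failure of (C.3).

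Define the deterministic function
$$\bar\eta=aM^{\gamma-1}\int_1^\tau\Phi_N(\tau,\tau')\frac{d\tau'}{\tau'}\le aM^{\gamma-1}\log\tau .$$
Since $\kappa_N\le CT$, we have $\bar\eta\ge cM^{\gamma-1}$ and $|d\bar\eta/du|\le1$ on $[u_0,4]$. Since $|m_N|\le4aN^{-\beta}$, variation of constants gives
$$|\eta-\bar\eta|\le C\bigl(\tau M^{-6}+M^{-3}\sqrt{\tau\log(e\tau)\log M}\bigr). \tag{C.4}$$
For $u\le4$, it follows that $\eta=\bar\eta+O(\varepsilon_M)$. Also $\bar\eta^2=O(\varepsilon_M)$, because $\gamma<1/2$. Hence
$$F=1+w(\zeta)\bigl[\epsilon\cos(M\Theta)\cos(M^2\zeta)+\bar\eta\sin\Theta\sin(M\Theta)\sin(M^2\zeta)\bigr]+O(\varepsilon_M). \tag{C.5}$$
In particular, $|F-1|\le2\epsilon$ for $u\le4$.

**Step 3: the clock.** For $u\le4$, the bound $|m_3|\le2a$ gives $Y_3=O(M^2)$. Thus $\bar\zeta=a/(1+u)+O(M^{-2})$. The same expansion holds for $m_3$, since $\mu_\tau\le3\pi_\tau$. Substituting it into the equation for $Y_3$ and using (C.2), we get
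$$Y_3=\frac{a\tau^2}{\kappa_3(1+u)}+O(M\log M),\qquad u\in[u_0,4].$$
On this interval, therefore,
$$M^2\bar\zeta=\omega(u)+O(\varepsilon_M),\qquad\omega(u)=\frac{aM^2}{1+u}+\frac{aM^6u^2}{\kappa_3(1+u)^2}. \tag{C.6}$$
Note that $\omega'=-M^2\Omega+O(1)$, where $\Omega=a/(1+u)^2$.

Let $T_1=(3+1/M)T$. We claim that
$$\operatorname{TV}(\mu_\tau,\pi_\tau)\le Ce^{-c\sqrt\tau}\qquad\text{for all }\tau\ge T_1. \tag{C.7}$$
This bound holds whenever $-a\le\bar\zeta\le a/4-c/M$. Indeed, $F=1$ on $\{\zeta\le a/4\}$, and the complement then has $\pi_\tau$-measure at most $Ce^{-c\tau/M^2}$. On that complement, $F\le2e^{4|\eta|}$, and (C.4) gives $|\eta|=o(\tau/M^2)$ uniformly. Finally, $\tau/M^2\ge\sqrt\tau$.

The condition on $\bar\zeta$ holds on $[T_1,4T]$ by the expansion above. For $\tau\ge4T$, it is enough to show that $|Y_3|/\tau\le a/100$. Up to time $M^5$, we have $|Y_3|\le2a\Lambda_3+|G_3|=O(\tau/M)$. After that time, as long as $|Y_3|/\tau\le a/100$, (C.7) gives $|m_3-Y_3/\tau|\le CT/\tau$. The function $Z=(Y_3-G_3)/\tau$ solves $Z'=(m_3-Z)/\tau-\kappa_3Z/\tau^2$, so
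$$|Z|'\le C(T+|G_3|)/\tau^2 .$$
The integral of the right side over $[M^5,\infty)$ is $O(1/M)$. By continuity, $|Y_3|/\tau=O(1/M)$ for all $\tau\ge4T$. This proves (C.7).

**Step 4: the radius.** Put $k=a\varrho$. The mean of $\cos(\Theta-\vartheta)$ under $\pi_\tau$ is at least $\max\{0,1-C/k\}$, with $C$ absolute. Adding $1/(2k)$ to it gives a quantity bounded below by a positive absolute constant. By (C.5) and (C.7), $\operatorname{TV}(\mu_\tau,\pi_\tau)\le4\epsilon$ at all times. For small $\epsilon$, the first two radial drift terms in (C.1) therefore sum to at least $c_1a$, with $c_1$ absolute. Variation of constants and (C.3) give
$$\varrho\ge c_1a\Lambda_1-|G_0|\ge c_2\min\{\ell M^2u^2,\,a\tau\}\qquad\text{for }u\ge u_0/2, \tag{C.8}$$
where $c_2$ is absolute.

On $[u_0/2,4]$, those two drift terms now sum to $a+O(M^{-2})$. At $u=u_0/2$, the equations for $Y_1,Y_2$ give $\varrho=O(M^2)$. Applying variation of constants from that time and using (C.2), we obtain
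$$\varrho=\ell M^2u^2\bigl(1+O(\varepsilon_M)\bigr)\qquad\text{for }u\in[u_0,4]. \tag{C.9}$$

**Step 5: the angular equation.** Let $u\in[u_0,4]$, and put $\xi=M(\Theta-\vartheta)\in(-\pi M,\pi M]$ and $\xi'=M^2(\zeta-\bar\zeta)$. By (C.9),
$$k\bigl(\cos(\xi/M)-1\bigr)=-a\ell u^2\xi^2/2+O(\varepsilon_M\xi^2+M^{-2}\xi^4),$$
and the left side is at most $-c\xi^2$. Under $\pi_\tau$, we may thus replace $\xi,\xi'$ by independent centered Gaussians of variances $1/(a\ell u^2)$ and $1/(1+u)$. The error is $O(\varepsilon_M)$ for integrands bounded by a fixed polynomial.

We insert (C.5) and (C.6), use the Lipschitz continuity of $w$ and of the sine, and integrate by parts in $\xi$. This gives
$$\pi_\tau(F)=P+O(\varepsilon_M),\qquad M\pi_\tau\bigl(F\sin(\Theta-\vartheta)\bigr)=\frac{\partial_\varphi P}{a\ell u^2}+O(\varepsilon_M).$$
Here $P$ is the function of Lemma 8, evaluated at
$$\varphi=M\vartheta,\qquad\omega=\omega(u),\qquad x_1=\epsilon\alpha(u),\qquad x_2=\bar\eta\,\alpha(u)\sin\vartheta,$$
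with
$$\alpha(u)=\Bigl(\frac1{1+u}-\frac14\Bigr)_+\exp\Bigl(-\frac1{2a\ell u^2}-\frac1{2(1+u)}\Bigr).$$
With $D=\ell^{-2}u^{-4}$, equations (C.1) and (C.9) become
$$d\varphi=M^2\bigl(Db+O(\varepsilon_M)\bigr)du+M\bigl(\sqrt D+O(\varepsilon_M)\bigr)dW_u .$$

Define $\hat\vartheta=\vartheta+\chi/M$, with $\chi$ from Lemma 8 evaluated at these arguments. In Itô's formula for $\varphi+\chi$, the terms of order $M^2$ sum to $M^2V$. The variation of $D,\Omega,x_1,x_2$ contributes $O(M)$ to the drift and $O(1)$ to the diffusion coefficient. For small $\epsilon$, we obtain
$$d\hat\vartheta=\bigl(-\lambda\sin\hat\vartheta+O(\log M)\bigr)du+\varsigma\,dW_u, \tag{C.10}$$
where $\lambda$ and $\varsigma$ are adapted, $\lambda\asymp M\bar\eta\,\alpha^2$, and $D/2\le\varsigma^2\le2D$. We replaced $\sin\vartheta$ by $\sin\hat\vartheta$ here, at a cost of $O(\lambda/M)=o(1)$. The coefficient $\lambda$ is nonnegative. It is at least $cM^{\gamma/2}$ on $[u_0,u_1]$, where $u_1=3-M^{-\gamma/4}$.

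**Step 6: the output.** Put $g=\sin^2(\hat\vartheta/2)$. By (C.10), the drift of $g^2$ is
$$g\sin\hat\vartheta\,\bigl(-\lambda\sin\hat\vartheta+O(\log M)\bigr)+\varsigma^2g\,(3/2-2g).$$
On $[u_0,u_1]$, Young's inequality and $\sin^2\hat\vartheta=4g(1-g)$ bound this by
$$2(1-g)(\varsigma^2g-\lambda g^2)-\tfrac12\varsigma^2g+C\lambda^{-1}\log^2M\le-\tfrac14Dg^2+o(1).$$
On $[u_1,3+1/M]$, the drift is at most $C\log M$, and its integral is $o(1)$. Therefore
$$\mathbb E\,g^2\big|_{\tau=T_1}\le\exp\Bigl(-\frac14\int_{u_0}^2\frac{du}{\ell^2u^4}\Bigr)+o(1). \tag{C.11}$$

After $T_1$, the identity $\pi_\tau\sin(\Theta-\vartheta)=0$ and (C.7) show that the total drift of $\vartheta$ is $o(1)$. By (C.8), its remaining quadratic variation is at most $(c_2\ell)^{-2}+o(1)$.

Choose $\ell$ so that the remaining displacement exceeds $\pi/6$ with probability at most $1/25+o(1)$. Then use (C.11) to choose $u_0$ so that $\vartheta(T_1)$ is within $\pi/6$ of $2\pi\mathbb Z$ with probability at least $24/25-o(1)$. For large $M$, the limiting angle satisfies $\cos\vartheta(\infty)\ge1/2$ with probability at least $9/10$.

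The output lies in the support of $\mu$, so $\langle X_0^\theta,e_1\rangle=a\cos\vartheta(\infty)$. This proves the probability bound, and the symmetry from Step 1 gives the total variation bound. Finally, the first coefficient of $X_0^\theta$ has mean at least $9a/20-a/10>a/3$, whereas that of $X_0^\star$ has mean zero. This gives the bound for every coupling. ∎
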